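# Capacity propagation through random layer-normalized convolutional networks: diffusion, and its breakdown in one dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Capacity analysis and the theory of effective receptive fields both predict that the influence of an output neuron spreads through a convolutional network by diffusion. We ask how deep a single network can be before this stops being true. We consider networks at initialization, with $n$ channels, shared Gaussian weights, white Gaussian inputs, and any non-affine Lipschitz activation followed by layer normalization. Influence is measured by the normalized squared input gradient. In dimension two or more, we prove that the prediction becomes exact in total variation as $n\to\infty$, at every depth $L$ polynomial in $n$. In dimension one it holds for $L=o(n^2)$ and fails at $L\sim tn^2$, where the diffusion equation is replaced by the multiplicative stochastic heat equation. If $t\to\infty$ after $n$, the receptive field concentrates in a window of width $O(n)$, at a random distance of order $L^{2/3}n^{-1/3}$ from the neuron.

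## 1 Introduction

Donier [9] proposed that a non-linear layer decouples its outputs, and that under total decoupling capacity travels backwards through a network as a Markov chain. For convolutional layers this gives a diffusion equation and a Gaussian receptive field of width $\sqrt L$. The derivation uses an idealized, nowhere continuous activation. It leaves open the regime in which the Markov rule is valid, and suggests a link with gradients.

On the gradient side, Luo et al. [16] had found the same Gaussian shape after averaging over the weights, under independence assumptions in the non-linear case. The mean field theory of Xiao et al. [19] takes infinitely many channels first. Neither describes one network whose depth grows with its width. For fully connected networks, finite-width effects become of order one at $L\asymp n$, as shown by Hanin and Nica [11] and by Li, Nica and Roy [15]. Matveev et al. [17] study the convolutional case numerically and ask for its joint depth-width limits.

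The difficulty is weight sharing. A layer contains $O(n^2)$ random numbers, which are reused at every position, and a deep receptive field may contain far more positions than that. Any independence between positions must be produced by the non-linearity. We show that an ordinary activation such as ReLU, followed by layer normalization [3], produces enough. For Gaussian weights and white inputs, we obtain two regimes for the normalized squared gradient:

(i) it follows the diffusion rule at every polynomial depth in dimension $d\ge2$, and for $L=o(n^2)$ in dimension one;

(ii) for $d=1$ and $L\sim tn^2$, it converges to the endpoint law of the continuum directed polymer [2], whose log-partition function solves the KPZ equation.

In (ii) a space-time white noise emerges although the weights do not vary in space. Physicists have predicted KPZ behaviour for tangent vectors of extended chaotic systems [18], and (ii) is a rigorous instance in a weak-noise limit.

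Several ingredients come from earlier work. That normalization after a non-linearity orthogonalizes representations is known in the mean field setting [13], and expansions in $1/n$ are standard for fully connected networks [10]. For polymers in *independent* environments, the analogues of (i) and (ii) go back to [5] and [1]. We identify the limit through a martingale problem, as in [4], and eliminate fast variables in the manner of Mori and Zwanzig [20]. The main new step is to control the correlations caused by weight sharing to all orders, uniformly over polynomial depths.

Section 2 states the results and analyzes one layer. Section 3 iterates over layers and proves the two theorems. Section 4 draws consequences for receptive fields and gradient norms.

## 2 Propagation through a single layer

### 2.1 The problem

Fix $d,r\ge1$. Let $p$ be the uniform law on $\{-r,\dots,r\}^d$, let $p_l$ be its $l$-fold convolution, and put $\sigma^2=r(r+1)/3$. For $a,b\in\mathbb R^n$ write $\langle a,b\rangle=\frac1n\sum_i a_ib_i$ and $\bar a=\langle a,\mathbf 1\rangle$. The network is

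$$z^0=Y,\qquad z^{l+1}(x)=\sum_aW^l_a\,H\big(z^l(x+a)\big),\qquad \varphi(Y)=z^L_1(0).$$

The inputs $Y(x)$, $x\in\mathbb Z^d$, are independent standard Gaussian vectors in $\mathbb R^n$. The $n\times n$ matrices $W_a^l$ have independent $N(0,p(a)/n)$ entries. The map $H$ applies a Lipschitz, non-affine function $f$ to each channel and then normalizes across channels. If $s^2$ is the empirical variance of the coordinates of $f(z)$, then

$$H(z)=\frac{f(z)-\overline{f(z)}\,\mathbf 1}{s},\qquad DH(z)u=\frac{w-\bar w\mathbf 1-\langle H(z),w\rangle H(z)}{s},\quad w=f'(z)\odot u. \tag{1}$$

Let $\zeta,\zeta'$ be independent standard normal variables. Because of the normalization we may assume that $\mathbb Ef(\zeta)=0$ and $\mathbb Ef(\zeta)^2=1$. Define

$$\nu=\big(\mathbb Ef'(\zeta)\big)^2,\qquad \chi=\mathbb Ef'(\zeta)^2,\qquad \beta^2=\operatorname{Var}\big(\chi^{-1}f'(\zeta)^2\zeta'^2-f(\zeta)^2\big)>0 .$$

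Since $f$ is not affine, $\nu=(\mathbb E\zeta f(\zeta))^2<1$. This is the only decoupling we need. The Gaussian Poincaré inequality gives $\chi\ge1$.

To avoid small denominators we set $H=\mathbf 1$ and $DH=0$ when $s\le1/2$. Each $z^l(x)$ is a standard Gaussian vector, so this case has probability at most $e^{-cn}$. At polynomial depth the convention therefore has no effect on the theorems.

We study

$$\kappa(x)=\frac{|\partial\varphi/\partial Y(x)|^2}{\sum_y|\partial\varphi/\partial Y(y)|^2}.$$

This is the effective receptive field of [16], for one network and one input. It is also the spatial capacity, in the linear theory recalled in [9], of the network linearized at $Y$ with one trainable output gain. We do not use the augmented input space of [9]. The Markov rule of [9] moves capacity in proportion to squared weights. Averaged over the weights and summed over channels, it predicts the profile $p_L$.

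**Theorem 1.** *In the model above, let $L\le n^A$ for a fixed $A$. If $d=1$, assume also that $L=o(n^2)$. Then $\sum_x|\kappa(x)-p_L(x)|\to0$ in probability as $n\to\infty$.*

**Theorem 2.** *In the model above, let $d=1$ and $L/n^2\to t\in(0,\infty)$. Let $U$ be the Itô solution of*

$$\partial_\tau U=\frac{\sigma^2}{2}\,\partial_x^2U+\beta\,U\,\dot{\mathcal W},\qquad U(0,\cdot)=\delta_0, \tag{2}$$

*where $\dot{\mathcal W}$ is space-time white noise. Then, in law for the weak topology,*

$$\sum_x\kappa(x)\,\delta_{x/n}\ \Longrightarrow\ \frac{U(t,x)\,dx}{\int U(t,y)\,dy}.$$

The function $U(t,\cdot)$ is positive and continuous, and its logarithm is locally Brownian [2, 6]. The limit is thus almost surely not Gaussian, and the condition $L=o(n^2)$ in Theorem 1 cannot be weakened to $L=O(n^2)$.

Throughout, $n$ is large. Constants may depend on $f,d,r$ and on the exponents $A,K$, but not on $n$ or on the layer.

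### 2.2 Rewriting the problem as a forward propagation

Backpropagation reuses the weights of the forward pass. We avoid this dependence by propagating a random perturbation forwards instead.

Fix a finitely supported $S_0:\mathbb Z^d\to[0,\infty)$. Let $u^0(x)=\sqrt{S_0(x)}\,\tilde u^0(x)$, where the *seeds* $\tilde u^0(x)$ are independent standard Gaussian vectors. Put

$$h^l(x)=H(z^l(x)),\qquad v^l(x)=\chi_n^{-1/2}DH(z^l(x))\,u^l(x),\qquad u^{l+1}(x)=\sum_aW_a^l\,v^l(x+a).$$

Here $\chi_n=\mathbb E\langle DH(z)u,DH(z)u\rangle$ for independent standard Gaussian vectors $z,u$.

Let $\mathcal F_l$ be generated by the layers before $l$. Given $\mathcal F_l$, the $n$ channels of $(z^l,u^l)$ are i.i.d. centred Gaussian fields. Their covariances are

$$Q^{zz}_{l+1}(x,y)=\sum_ap(a)\,\langle h^l(x+a),h^l(y+a)\rangle, \tag{3}$$

and likewise $Q^{zu}$ and $Q^{uu}$, with $(h,v)$ and $(v,v)$ in place of $(h,h)$. At $l=0$ all covariances between distinct sites vanish. By (1), $Q_l^{zz}(x,x)=1$ and $Q_l^{zu}(x,x)=0$.

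Put $S_l(x)=Q_l^{uu}(x,x)$ and $\tilde u^l=u^l/\sqrt{S_l}$. Where $S_l(x)=0$, let $\tilde u^l(x)$ be a fresh standard Gaussian vector. Define $\tilde v^l$ from $\tilde u^l$ as $v^l$ is defined from $u^l$. Then

$$S_{l+1}=p*(\xi_lS_l),\qquad \xi_l(x)=\langle\tilde v^l(x),\tilde v^l(x)\rangle. \tag{4}$$

Given $\mathcal F_l$, each $\xi_l(x)$ has a fixed law with mean one. Expanding (1) around the means of the empirical averages gives

$$\chi_n\xi=\chi+\frac1n\sum_i\big(f'(z_i)^2\tilde u_i^2-\chi f(z_i)^2\big)+O(1/n)$$

in every $L^k$. Consequently

$$\chi_n=\chi+O(1/n),\qquad \|\xi-1\|_{L^k}=O(n^{-1/2}),\qquad \beta_n^2:=n\operatorname{Var}\xi\to\beta^2. \tag{5}$$

Let $m(x)=\chi_n^{-L}|\partial\varphi/\partial Y(x)|^2$, so that $\kappa=m/\sum_y m(y)$.

**Lemma 3 (duality).** *Let $\Lambda$ depend only on $Y$, on $W^0,\dots,W^{L-2}$, and on the seeds outside $[-rL,rL]^d$. Then*

$$\Big(\sum_xS_0(x)\,m(x),\ \Lambda\Big)\overset{d}{=}\big(S_L(0),\ \Lambda\big).$$

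*In particular, $\mathbb Em(x)=p_L(x)$.*

*Proof.* By the chain rule, $u_1^L(0)=\chi_n^{-L/2}\sum_x\partial\varphi/\partial Y(x)\cdot u^0(x)$. Given everything except the seeds in $[-rL,rL]^d$, this is centred Gaussian with variance $\sum S_0m$. Given everything except $W^{L-1}$, it is centred Gaussian with variance $S_L(0)$. Computing $\mathbb E[\Phi(\Lambda)e^{i\theta u_1^L(0)}]$ in both ways, for bounded $\Phi$, equates the Laplace transforms. The last claim follows from (4) with $S_0=\delta_x$. ∎

### 2.3 Layer decoupling

Equation (4) is a polymer recursion, but the variables $\xi_l(x)$ at different sites are dependent. We first bound this dependence.

Assume that $L\le n^A$ and that $S_0\neq0$ is supported in $[-n^A,n^A]^d$. Let $\mathcal B_l$ be the box of radius $n^{A+1}-rl$, and put $\epsilon=n^{-2/5}$. Let $\mathcal G_0$ be the sure event. Let $\mathcal G_{l+1}$ be the event that $\mathcal G_l$ holds and that, for all distinct $x,y\in\mathcal B_l$:

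- $|\xi_l(x)-1|\le\epsilon$;
- the cosine between either of $h^l(x),\tilde v^l(x)$ and either of $h^l(y),\tilde v^l(y)$ lies in $[-\epsilon,\epsilon]$.

By (3) and Cauchy–Schwarz, on $\mathcal G_l$ all conditional correlations of $(z^l,\tilde u^l)$ between distinct sites of $\mathcal B_l$ lie in $[-\epsilon,\epsilon]$.

**Lemma 4.** *For $l<L$, on $\mathcal G_l$ we have $\mathbb P(\mathcal G_{l+1}^c\mid\mathcal F_l)\le e^{-n^c}$.*

*Proof.* Consider one channel at two sites, with correlations $\rho^{zz},\rho^{zu},\rho^{uz},\rho^{uu}$. Write $f_x=f(z(x))$ and $w_x=f'(z(x))\tilde u(x)$. The means of $f_x,\ f_x^2,\ w_x,\ f_xw_x,\ w_x^2$ are $0,1,0,0,\chi$. Expanding the Gaussian density to first order in $\rho$ gives

$$\mathbb Ef_xf_y=\nu\rho^{zz}+O(|\rho|^2),\quad \mathbb Ef_xw_y=\nu\rho^{zu}+O(|\rho|^2),\quad \mathbb Ew_xw_y=\nu\rho^{uu}+O(|\rho|^2). \tag{6}$$

All these variables are sub-exponential. By Bernstein's inequality, their averages over channels are within $n^{-0.45}$ of their means, except with probability $Ce^{-cn^{0.1}}$.

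In that case (1) and (5) give $|\xi-1|\le Cn^{-0.45}$, and each cosine has modulus at most $\nu\epsilon+Cn^{-0.45}\le\epsilon$. A union bound over polynomially many pairs finishes the proof. ∎

### 2.4 Expanding in the remaining correlations

Errors of size $\epsilon$ cannot be neglected over $n^A$ layers, so we expand to an arbitrary fixed order $K\ge1$.

A *monomial* on a finite set of vertices is a product of symbols $S(\alpha)$ and of *edges* $Q^{zz}(\alpha,\alpha')$, $Q^{zu}(\alpha,\alpha')$, $Q^{uu}(\alpha,\alpha')$ with $\alpha\ne\alpha'$. Its *degree* is its number of edges. Each superscript $u$ counts as a *leg* at the corresponding vertex, and $S(\alpha)$ has two legs at $\alpha$.

Placing the vertices of a monomial $\Gamma$ at sites of $\mathbb Z^d$ defines three numbers:

- $\Gamma_l$, its value on $S_l$ and $Q_l$;
- $\Gamma_l^+$, its value on the corresponding overlaps $\langle h^l,h^l\rangle$, $\langle h^l,v^l\rangle$, $\langle v^l,v^l\rangle$;
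- its weight $\mathrm{wt}$, the product of $\sqrt{S_l}$ over its legs.

By convention, an edge whose ends are placed at the same site has value zero.

**Lemma 5.** *For each monomial $\Gamma$ there is a linear combination $\mathcal E_n\Gamma$ of monomials of degree at most $K$, on the same vertices and with the same legs, such that on $\mathcal G_l$*

$$\mathbb E(\Gamma_l^+\mid\mathcal F_l)=(\mathcal E_n\Gamma)_l+O(\epsilon^{K+1}\,\mathrm{wt})$$

*for every placement at distinct sites of $\mathcal B_l$. Coefficientwise, $\mathcal E_n\Gamma=\mathcal E_\infty\Gamma+O(1/n)$. The constants depend on $\Gamma$ only through its number of factors.*

*The map $\mathcal E_\infty$ acts factor by factor and then truncates at degree $K$. It keeps each $S(\alpha)$. It replaces each edge by the same edge times a number in $[0,\nu]$, plus terms of higher degree.*

The proof is in Appendix A.

## 3 Multiple layers

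### 3.1 General formula

Put

$$Z_l=\sum_xS_l(x),\qquad \mu_l=S_l/Z_l,\qquad I_l=\sum_x\mu_l(x)^2 .$$

In the estimates below, $S_l$, $Z_l$ and $\mu_l$ are set to zero outside $\mathcal G_l$. By Lemma 4 this does not affect convergence in probability or in law. Lemma 3 is always applied to the unmodified process.

A *diagram* with $k\ge2$ clusters is a monomial on vertices $(i,y)\in\{1,\dots,k\}\times\mathbb Z^d$ with exactly two legs in each cluster $i$. Its *radius* is the largest $|y|_\infty$ that occurs. Fix $q\in\{0,2\}$. For a function $\psi$ with $|\psi|\le1$, define

$$[\Gamma,\psi]_l=\mathbf 1_{\mathcal G_l}\,Z_l^{\,q-k}\sum_{x_1,\dots,x_k}\psi(x_1,x_2)\,\Gamma_l,$$

where the vertex $(i,y)$ is placed at $x_i+y$. For example, $\Gamma^0=S(1,0)S(2,0)$ gives the integral of $\psi$ against $\mu_l\otimes\mu_l$ if $q=0$, and against $S_l\otimes S_l$ if $q=2$.

A cluster $i\ge3$ that meets no edge sums to $Z_l$, so it can be deleted. Call a diagram *admissible* if it has no such cluster, has degree at most $K$, and has $k=2$ when $q=2$. Admissible diagrams have boundedly many factors. On their linear span, $\|\cdot\|$ denotes the $\ell^1$ norm of the coefficients.

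Let $\mathcal P$ shift each factor of a diagram by an independent $p$-distributed vector and take the average. Both ends of an edge receive the same shift. By (3), $\Gamma_{l+1}=(\mathcal P\Gamma)_l^+$.

**Lemma 6.** *There is a linear operator $\mathcal T$ on the span of admissible diagrams, not depending on $S_0$, $L$ or $A$, with $\|\mathcal T-\mathcal E_\infty\mathcal P\|=O(1/n)$. It increases radii by at most $r$ and commutes with the reflection $y\mapsto-y$. If $l<L$ and $\Gamma$ has radius at most $rL$, then*

$$\mathbb E\big([\Gamma,\psi]_{l+1}\mid\mathcal F_l\big)=[\mathcal T\Gamma,\psi]_l+O\big(Z_l^q(\epsilon^{K+1}+\delta_\Gamma I_l)\big),$$

*where $\delta_\Gamma=1/n$ if $\Gamma$ has degree zero and $\delta_\Gamma=\epsilon$ otherwise.*

*Proof.* Work on $\mathcal G_l$ and let $X=\sum_x\mu_l(x)\xi_l(x)$. On $\mathcal G_{l+1}$ we have $Z_{l+1}=XZ_l$ and $|X-1|\le\epsilon$. Taylor's formula at $1$ gives

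$$X^{q-k}=\sum_{j=0}^Kc_jX^j+O(\epsilon^{K+1}),\qquad\sum_jc_j=1 .$$

If $q=2$, only $c_0$ is non-zero.

Let $\Gamma^{(j)}$ be $\mathcal P\Gamma$ with $j$ new clusters $S(i,0)$ attached. Summing the $+$ value of a new cluster over its position gives $XZ_l$. Hence, on $\mathcal G_{l+1}$,

$$[\Gamma,\psi]_{l+1}=\sum_jc_jZ_l^{\,q-k-j}\sum_{x_1,\dots,x_{k+j}}\psi\cdot(\Gamma^{(j)})_l^++O(\epsilon^{K+1}Z_l^q).$$

By Cauchy–Schwarz, the $j$-th term is always bounded by $CZ_l^qX^{k+j}$, and $X$ has bounded conditional moments. By Lemma 4, the complement of $\mathcal G_{l+1}$ contributes $O(\epsilon^{K+1}Z_l^q)$ to the conditional expectations.

Define $\mathcal T\Gamma=\sum_jc_j\mathcal E_n\Gamma^{(j)}$, deleting the clusters $i\geq3$ that meet no edge. The map $\mathcal E_\infty$ attaches no edge to the new clusters, and $\sum c_j=1$. This gives $\|\mathcal T-\mathcal E_\infty\mathcal P\|=O(1/n)$. The claims on radii and reflections follow from the construction.

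It remains to sum the errors over placements. Placements of weight zero contribute nothing, and the others lie in $\mathcal B_l$. Their weights sum to at most $Z_l^{k+j}$, by Cauchy–Schwarz in each cluster. So by Lemma 5, placements at distinct sites contribute an error $O(\epsilon^{K+1}Z_l^q)$.

If two vertices share a site, then some difference $x_i-x_{i'}$ takes one of boundedly many values. Hölder's inequality gives

$$\sum_x\prod_{b=1}^4\mu_l(x+y_b)^{1/2}\le I_l,$$

so these placements have total weight $O(I_lZ_l^{k+j})$. For such a placement of a diagram $\Gamma'$ occurring in $\Gamma^{(j)}$, compare $\mathbb E(\Gamma_l'^+\mid\mathcal F_l)$ with $(\mathcal E_n\Gamma')_l$.

- In positive degree, both are $O(\epsilon\,\mathrm{wt})$. For the first this follows from Lemma 4. For the second, each edge supplies a factor $\epsilon$, and the degree-zero coefficients are $O(1/n)$.
- In degree zero, both equal $(1+O(1/n))\,\mathrm{wt}$. For the first, expand the product of the $\xi$'s around $1$ and use $\mathbb E\xi=1$ and (5). For the second, use $\mathcal E_\infty\Gamma'=\Gamma'$.

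This gives the error $O(\delta_\Gamma I_lZ_l^q)$. ∎

Diagrams of positive degree decay under $\mathcal T$, so they can be eliminated. Let $\mathcal V=\mathcal V_0$ be a combination of admissible diagrams of positive degree and radius at most $r$, with $\|\mathcal V\|=O(1)$. Define recursively

$$\mathcal T\mathcal V_{j-1}=\mathcal A_j+\mathcal V_j,$$

where $\mathcal A_j$ has degree zero and $\mathcal V_j$ has positive degree. Both have radius at most $r(j+1)$.

**Lemma 7.** *There is $\lambda<1$ such that $\|\mathcal A_j\|\le C\lambda^j/n$ and, for $l\le L$,*

$$[\mathcal V,\psi]_l=\sum_{j=1}^l\Big\{[\mathcal A_j,\psi]_{l-j}+\Delta^j_{l-j+1}+O\big(\lambda^jZ_{l-j}^q(\epsilon^{K+1}+\epsilon I_{l-j})\big)\Big\}.$$

*For each $j$, the $\Delta_i^j$ are martingale differences in $i$, with $|\Delta_i^j|\le C\lambda^j\epsilon Z_{i-1}^q$.*

*Proof.* Weight each diagram of degree $b$ by $\eta^b$, for a small constant $\eta>0$. This gives an equivalent norm, since $b\le K$. In this norm, Lemma 5 shows that $\mathcal E_\infty\mathcal P$ has norm at most $\nu+C\eta<1$ on positive degrees. Therefore $\|\mathcal V_j\|\le C\lambda^j$ for some $\lambda<1$. As $\mathcal E_\infty\mathcal P$ never lowers the degree, $\|\mathcal A_j\|\le C\lambda^j/n$.

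Let $\Delta_i^j$ be $[\mathcal V_{j-1},\psi]_i$ minus its conditional mean given $\mathcal F_{i-1}$. Its bound holds because every diagram in $\mathcal V_{j-1}$ has an edge and $Z_i\le2Z_{i-1}$. Now apply Lemma 6 successively for $j=1,\dots,l$. The last remainder $[\mathcal V_l,\psi]_0$ vanishes because all edges vanish at layer zero. ∎

### 3.2 The diffusive regime

Put $R_L=\sum_{l=1}^Ll^{-d/2}$. The hypotheses of Theorem 1 imply $R_L=o(n)$.

**Proposition 8.** *If $R_L=o(n)$, then uniformly over $S_0$ as in Section 2.3,*

$$\mathbb E\|\mu_L-p_L*\mu_0\|_2^2\le C\,\frac{R_L}{n}\,L^{-d/2}.$$

*Proof.* Take $q=0$, and $K$ so large that $\epsilon^K\le n^{-1}(L+1)^{-d/2}$. Hats denote Fourier transforms on $[-\pi,\pi]^d$. Let

$$F_l(\theta,\theta')=\mathbb E\,\hat\mu_l(\theta)\hat\mu_l(\theta'),\qquad P=\hat p(\theta)\hat p(\theta'),\qquad\omega=1-|P|\ge c(|\theta|^2+|\theta'|^2).$$

*Step 1: a closed recursion.* By Lemma 6, $\mathcal T\Gamma^0=\mathcal P\Gamma^0+n^{-1}(\mathcal A_0+\mathcal V)$, where $\mathcal A_0$ has degree zero, $\mathcal V$ has positive degree, and both have bounded norm. Take $\psi=e^{i\theta\cdot x_1+i\theta'\cdot x_2}$. The diagram $S(1,y)S(2,y')$ then has mean value $e^{-i\theta\cdot y-i\theta'\cdot y'}F_l$. Lemmas 6 and 7 give

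$$F_{l+1}=PF_l+\sum_{j=0}^lb_jF_{l-j}+O\Big(\epsilon^{K+1}+\frac1n\sum_{j=0}^l\lambda^j\,\mathbb EI_{l-j}\Big). \tag{7}$$

Here $b_j(\theta,\theta')$ is a trigonometric polynomial of degree at most $r(j+1)$ in each variable, whose coefficients have $\ell^1$ norm at most $C\lambda^j/n$. By reflection symmetry it is even in $(\theta,\theta')$. Hence

$$|b_j(\theta,\theta')-b_j(0,0)|\le C(j+1)^2\lambda^j\,\omega/n .$$

*Step 2: the constant terms are negligible.* The $b_j$ do not depend on $S_0$ or $L$. We may therefore test (7) with $S_0$ the indicator of a box of radius $n^K$. For $l\le\log^2n$ we then have $I_l\le\max_x\mu_l(x)\le2n^{-K}$. Also $F_l(0,0)=\mathbb P(\mathcal G_l)$. So (7) gives $\sum_{j\le l}b_j(0,0)=O(\epsilon^{K+1})$ for these $l$. Using the geometric bound for larger $j$, we obtain $\sum_j|b_j(0,0)|\le C\epsilon^K$.

*Step 3: stability.* Return to the given $S_0$, and let $M=1+\max_{l\le L}(l+1)^{d/2}\,\mathbb EI_l$. For a fixed $\lambda_1\in(\lambda,1)$, we have shown that

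$$|F_{l+1}-PF_l|\le\frac{C\omega}{n}\sum_{j=0}^l\lambda_1^j|F_{l-j}|+e_l,\qquad e_l=\frac{CM}{n}(l+1)^{-d/2}.$$

Put $D_l=F_l-P^lF_0$ and $\tilde D_l=e^{c\omega l}|D_l|$, where $0<c\le1/2$ and $\lambda_1e^c<1$. Since $(1-\omega)e^{c\omega}\le1-\omega/2$,

$$\tilde D_{l+1}\le\Big(1-\frac\omega2\Big)\tilde D_l+\frac{C_1\omega}{n}\Big(1+\max_{i\le l}\tilde D_i\Big)+e^{c\omega(l+1)}e_l .$$

For $n\ge4C_1$, induction gives

$$\tilde D_l\le \frac{4C_1}{n}+\sum_{i<l}e^{c\omega(i+1)}e_i .$$

Now take $\theta'=0$ or $\theta'=-\theta$. We have $\int e^{-c\omega l}d\theta\le C(l+1)^{-d/2}$, and

$$\sum_{i<l}(l-i)^{-d/2}(i+1)^{-d/2}\le CR_L(l+1)^{-d/2}.$$

Therefore

$$\int|D_l|\,d\theta\le CM\,\frac{R_L}{n}\,(l+1)^{-d/2}. \tag{8}$$

By Plancherel's identity, $\mathbb EI_l=(2\pi)^{-d}\int F_l(\theta,-\theta)\,d\theta$. So (8) gives $M\le C+CMR_L/n$, and $M$ is bounded. Finally,

$$\mathbb E|\hat\mu_L(\theta)-\hat p(\theta)^L\hat\mu_0(\theta)|^2\le|D_L(\theta,-\theta)|+2|D_L(\theta,0)|,$$

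and (8) completes the proof. ∎

*Proof of Theorem 1.* The total gradient mass may fluctuate strongly, so we compare it with a reference mass built from the same weights. Choose $x_0$ with $|x_0|_\infty=3nL$, enlarging $A$ as needed. Let $\Lambda$ be the mass $Z_L$ produced by $S_0=\delta_{x_0}$.

Lemma 3 applies to $\Lambda$. Given the weights, $\Lambda$ is independent of the inputs and seeds in the box of radius $2nL$. The tangent fields produced by the sources below have disjoint supports, so their profiles add.

*Lower bound.* Apply Proposition 8 to $S_0=\delta_0+\delta_{x_0}$. Up to an arbitrarily small mass, $p_L*\mu_0$ is carried by $O(L^{d/2})$ sites. Cauchy–Schwarz therefore gives $\|\mu_L-p_L*\mu_0\|_1\to0$ in probability. If $S'_L$ is the profile produced by $\delta_0$, it follows that

$$\mathbb E\sum_x\big(p_L(x)-S_L'(x)/\Lambda\big)_+\to0 .$$

Ratios are read as zero on the event $\Lambda=0$, whose probability vanishes. By Lemma 3 and translation invariance, $(m(x),\Lambda)\overset d=(S'_L(-x),\Lambda)$ for every $x$. Hence

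$$\mathbb E\sum_x\big(p_L(x)-m(x)/\Lambda\big)_+\to0. \tag{9}$$

*Total mass.* Let $T=\sum_xm(x)$ and let $B$ be the box of radius $nL$. Apply Proposition 8 to $S_0=|B|^{-1}\mathbf 1_B+\delta_{x_0}$. As above, $\mu_L$ gives mass at least $\frac12-o(1)$ to the sites within distance $rL$ of $x_0$. Thus $\sum_{y\in B}S_L(y)/\Lambda\le1+o(1)$ in probability.

For $|y|_\infty\le(n-r)L$, Lemma 3 and translation invariance give $(|B|S_L(y),\Lambda)\overset d=(T,\Lambda)$. These $y$ form a fraction $1-o(1)$ of $B$. Averaging over them and using concavity yields

$$\mathbb E\min(2,T/\Lambda)\le1+o(1).$$

By (9), $T/\Lambda\ge1-o(1)$ in probability. The two bounds force $T/\Lambda\to1$. Together with (9), this gives $\|m/\Lambda-p_L\|_1\to0$, and so $\|\kappa-p_L\|_1\to0$. ∎

### 3.3 The critical regime

Now let $d=1$, $q=2$, $K=10$ and $A=3$, and run the network for $\lceil(t+1)n^2\rceil$ layers. Constants may also depend on $t$ and on the test functions. For a bounded function $\psi$ on $\mathbb Z$, write

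$$S_l(\psi)=\sum_x\psi S_l,\qquad N_l(\psi)=\sum_x\psi S_l\,(\xi_l-1).$$

The $N_l(\psi)$ are martingale differences, and

$$S_{l+1}(\psi)=\mathbf 1_{\mathcal G_{l+1}}\big(S_l(p*\psi)+N_l(p*\psi)\big). \tag{10}$$

We compute the conditional variance of $N_l(\psi)$. At zero correlation two sites are independent, so the degree-zero coefficient of $\mathcal E_n\Gamma^0$ is $1+O(\epsilon^{11})$. Its positive-degree part is $n^{-1}\mathcal V$, with $\|\mathcal V\|=O(1)$. By Lemma 5, pairs of distinct sites contribute

$$n^{-1}[\mathcal V,\psi\otimes\bar\psi]_l+O(\epsilon^{11}Z_l^2).$$

If $S_0$ is supported in an interval of length $O(n^2)$, then $Z_l^2\le Cn^2\|S_l\|_2^2$. Lemma 7 now gives

$$\begin{aligned}\mathbb E\big(|N_l(\psi)|^2\mid\mathcal F_l\big)={}&\frac{\beta_n^2}{n}\sum_x|\psi|^2S_l^2+\frac1n\sum_{j=1}^l\Big([\mathcal A_j,\psi\otimes\bar\psi]_{l-j}+\Delta_{l-j+1}^j\Big)\\&+O\Big(\frac\epsilon n\sum_{j=0}^l\lambda^j\|S_{l-j}\|_2^2\Big).\end{aligned} \tag{11}$$

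Let $a_j$ be the sum of the coefficients of $\mathcal A_j$, and put $\gamma_n=n\sum_{j\ge1}a_j=O(1)$.

Test (11) with $\psi=1$, $S_0=\mathbf 1_{[-n^2,n^2]}$ and $l=\lceil\log^2n\rceil$. On $\mathcal G_i$ with $i\le l$ we have $Z_i=(1+o(1))Z_0$ and $I_i=O(n^{-2})$. Hence

$$0\le n^2\,\mathbb EN_l(1)^2/Z_0^2=\gamma_n+o(1).$$

Every subsequence therefore has a further subsequence along which $\gamma_n\to\gamma\ge0$.

The first term of (11) produces the white noise. The terms $\mathcal A_j$ describe what survives of weight sharing, which is a noise that is constant in space.

**Proposition 9.** *Let $S_0(x)=g(x/n)$ with $0\le g\in C_c^\infty$, $g\ne0$, and put $U^n_\tau(x)=S_{\lfloor n^2\tau\rfloor}(\lfloor nx\rfloor)$. For a mollifier $\eta_\delta$ of width $\delta$ and $\tau\le t+1$,*

$$\mathbb E\|U^n_\tau\|_2^2\le C,\qquad\mathbb E\|U_\tau^n-\eta_\delta*U_\tau^n\|_2^2\le C(\delta+1/n). \tag{12}$$

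*If $\gamma_n\to\gamma$, then $U^n$ converges in law, as a process of Radon measures, to $\mathcal N_\tau U^g(\tau,\cdot)$. Here $U^g$ solves (2) with initial condition $g$, and $\mathcal N_\tau=e^{\sqrt\gamma B_\tau-\gamma\tau/2}$ for an independent Brownian motion $B$.*

Appendix B derives this from (10) and (11).

*Proof of Theorem 2.* Work along a subsequence with $\gamma_n\to\gamma$. By Lemma 3 and translation invariance,

$$S_L(y)\overset d=\sum_xg\big((x+y)/n\big)\,m(x).$$

Since $\mathbb E\sum m=1$, for bounded Lipschitz $\Phi$ we get

$$|\mathbb E\Phi(S_L(y))-\mathbb E\Phi(S_L(0))|\le C|y|/n+o(1).$$

Average over $|y|\le\delta'n$. By (12), we may replace $S_L$ in this average by its mollification, at a cost $C((\delta+1/n)/\delta')^{1/2}$. Let $n\to\infty$, then $\delta\to0$, then $\delta'\to0$. As $U^g(t,\cdot)$ is continuous,

$$\sum_xg(x/n)\,m(x)\ \Longrightarrow\ \mathcal N_tU^g(t,0)\overset d=\mathcal N_t\int g(x)\,U(t,x)\,dx .$$

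The equality in law follows by reversing the white noise in time in the chaos expansion [2].

Convergence in law of all these integrals implies vague convergence in law of the random measures [14, Chapter 4]. The identity $\mathbb Em=p_L$ shows that smooth $g$ suffice and that no mass escapes to infinity. So, for the weak topology,

$$\sum_xm(x)\,\delta_{x/n}\ \Longrightarrow\ \mathcal N_t\,U(t,x)\,dx. \tag{13}$$

The limit has positive finite mass, and normalizing it cancels $\mathcal N_t$. The normalized limit does not depend on the subsequence, which proves the theorem. ∎

## 4 Applications

### 4.1 The effective receptive field

For $L\to\infty$, Theorem 1 and the local limit theorem give a Gaussian receptive field of width $\sigma\sqrt L$ for a single network and a single input. For images this holds at any polynomial depth.

In one dimension the picture changes beyond depth $n^2$. Let $x^*$ be the smallest median of $\kappa$. For $0<\delta<1$, let $\ell_\delta$ be the smallest radius of an interval centred at $x^*$ with $\kappa$-mass at least $1-\delta$.

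**Corollary 10.** *Let $d=1$. Let $n\to\infty$ with $L/n^2\to t$, and then let $t\to\infty$. Then $\ell_\delta/n$ remains tight, and*

$$\frac{x^*}{(2\sigma^2\beta^2L^2/n)^{1/3}}\ \Longrightarrow\ \mathcal M,$$

*where $\mathcal M$ is the maximizer of the Airy$_2$ process minus the parabola $x^2$.*

*Proof.* The limit in Theorem 2 has a positive density. So $x^*/n$ and $\ell_\delta/n$ converge in law to the corresponding quantities for that limit.

Measuring time in units of $\sigma^2/\beta^4$ and space in units of $\sigma^2/\beta^2$ reduces (2) to $\sigma=\beta=1$. For that equation, Das and Zhu [8, Theorems 1.5 and 1.8] prove two facts about the normalized density. It has a unique mode $\mathcal M_t$, with $2^{-1/3}t^{-2/3}\mathcal M_t\Rightarrow\mathcal M$. Recentred at $\mathcal M_t$, it converges in law, locally uniformly, to a random probability density.

The second fact makes the distance from the mode to any fixed quantile tight. Restoring the units gives the result. ∎

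For ReLU, $\beta^2\approx8.34$. With filters of size three, the natural unit of depth $\sigma^2n^2/\beta^4$ is then about $n^2/104$.

### 4.2 Fluctuations of the gradient norm

In fully connected ReLU networks, the logarithm of the squared gradient norm has fluctuations of variance of order $L/n$ [11]. In our model with $d=1$ and $L/n^2\to t$, equation (13) shows that

$$\log|\nabla\varphi|^2-L\log\chi_n$$

is tight, even though $L/n\to\infty$. Decoupling lets the network average its fluctuations over the positions in the receptive field, whose number is of order $n$.

## 5 Conclusion

For random layer-normalized convolutional networks with white inputs, the diffusion rule does not need a pseudo-random activation. Any non-affine Lipschitz activation contracts the correlations between positions, and this controls weight sharing to all orders. The gradient profile then diffuses at every polynomial depth when $d\ge2$. When $d=1$, diffusion gives way to the stochastic heat equation at depth of order $n^2$.

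The exponent $2/3$ is proved only in the iterated limit of Corollary 10, and not for every sequence $L\gg n^2$. We have not located the depth at which diffusion fails for $d=2$, which the polymer analogy suggests is exponential in $n$. Unnormalized, residual and trained networks also remain open.

## Appendix A. The one-layer expansion

We prove Lemma 5. All expectations are conditional on $\mathcal F_l$.

When $s>1/2$ at every vertex, (1) expresses $\Gamma_l^+$ as a polynomial in $\chi_n^{-1/2}$, the variables $s^{-1}$, and the channel averages of $f(z(\alpha))$, of $f'(z(\alpha))u(\alpha)$ and of their pairwise products. At each vertex this polynomial is homogeneous in $u(\alpha)$, of degree equal to the number of legs there.

Replace each $s^{-1}$ by its Taylor polynomial of degree $K$ in $s^2-1$. On $\{s>1/2\}$ the remainder is at most $C|s^2-1|^{K+1}$. Moreover $s^2-1=O(n^{-1/2})$ in every $L^k$, the event $s\le1/2$ is exponentially unlikely, and all normalized quantities have bounded moments. The expectation therefore changes by $O(n^{-(K+1)/2}\,\mathrm{wt})$.

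We are left with a fixed polynomial in averages over i.i.d. channels. Group its terms according to which channel indices coincide. Apart from the power of $\chi_n$, its expectation is then a polynomial in $1/n$, whose coefficients are polynomials in one-channel expectations. The term of order $n^0$ is obtained by replacing each average by its mean.

In a one-channel expectation, condition on $z$ and apply Wick's formula to $u$. The result is a polynomial in $S$, $Q^{zu}$ and $Q^{uu}$. Its coefficients are smooth functions of $Q^{zz}$ near the identity matrix, because the Gaussian density is smooth there and the integrands grow polynomially. No further smoothness of $f$ is needed. Homogeneity under $u(\alpha)\mapsto cu(\alpha)$ shows that every resulting monomial has the same legs as $\Gamma$.

Expand these coefficients in the off-diagonal entries of $Q^{zz}$, and discard all terms of total degree above $K$. This defines $\mathcal E_n\Gamma$. On $\mathcal G_l$ the error is $O(\epsilon^{K+1}\,\mathrm{wt})$.

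Let $\mathcal E_\infty\Gamma$ be the term of order $n^0$, with $\chi$ in place of $\chi_n$. By (5), $\mathcal E_n\Gamma-\mathcal E_\infty\Gamma=O(1/n)$. At the means we have $s=1$ and $\overline{f(z)}=\bar w=\langle h,w\rangle=0$ at each vertex. So $S(\alpha)$ is unchanged. By (6), the three kinds of edge are multiplied, to first order, by $\nu$, $\nu\chi^{-1/2}$ and $\nu\chi^{-1}$. All three lie in $[0,\nu]$. ∎

## Appendix B. The stochastic heat equation

We prove Proposition 9.

**Step 1: moment bounds.** Put $F_l(\theta)=\mathbb E|\hat S_l(\theta)|^2$ and $J_l=\mathbb E\|S_l\|_2^2=\frac1{2\pi}\int F_l$. A star denotes the running maximum in $l$. Equations (10) and (11) give

$$F_{l+1}\le\hat p^{\,2}F_l+C\big(n^{-2}F_l^*+n^{-1}J_l^*\big).$$

There are $O(n^2)$ layers, so Gronwall's lemma yields

$$F_l^*\le CF_0+\frac Cn\sum_{j<l}\hat p^{\,2j}J^*_{l-1-j}. \tag{14}$$

Since $F_0\le C\min(n^2,\theta^{-2})$, integration gives

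$$J_l^*\le Cn+\frac Cn\sum_{j<l}(j+1)^{-1/2}J_{l-1-j}^* .$$

Multiply by $e^{-Dl/n^2}$. The weighted kernel has total mass $O(D^{-1/2})$, which is below $1/2$ for a large constant $D$. Hence $J_l^*\le Cn$. Returning to (14), we get $F_l\le C\min(n^2,\theta^{-2})$. Plancherel's identity gives $\mathbb E\|S_l(\cdot+y)-S_l\|_2^2\le C|y|$, and (12) follows.

By (11) we also have $\mathbb E|N_l(\psi)|^2\le C$ for $|\psi|\le1$. Since $0\le Z_l\le Z_0+\sum_{i<l}N_i(1)$, Doob's inequality gives

$$\mathbb E\max_lZ_l^2\le Cn^2. \tag{15}$$

**Step 2: the bracket.** Fix a real $\Psi\in C_c^\infty$. Let $\psi=p*\Psi(\cdot/n)$, and consider the $L^2$-bounded martingale

$$M^n_\tau=\frac1n\sum_{l<\lfloor n^2\tau\rfloor}N_l(\psi).$$

By (10), (15), Lemma 4 and Taylor's formula,

$$\int\Psi U^n_\tau=\int\Psi g+\frac{\sigma^2}2\int_0^\tau\!\!\int\Psi''U^n+M^n_\tau+o(1), \tag{16}$$

uniformly in $\tau$, in probability.

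To find the predictable bracket of $M^n$, sum (11) over $l$ and divide by $n^2$. The following errors are bounded in $L^1$, with the supremum over $\tau$ inside the expectation.

- Replacing $[\mathcal A_j,\psi\otimes\psi]_i$ by $a_jS_i(\psi)^2$ changes it by $O((j+1)\lambda^jn^{-2}Z_i^2)$. This uses the radius of $\mathcal A_j$ and the Lipschitz constant $O(1/n)$ of $\psi$. The total error is $O(1/n)$.
- Removing the time lag $j$ affects $O(j)$ summands. The total error is $O(n^{-2})$.
- By Davis's inequality, $\mathbb E\max_l|\sum_{i\le l}\Delta_i^j|\le C\lambda^j\epsilon\,n\,\mathbb E\max_i Z_i^2$. With the prefactor $n^{-3}$ and (15), the total is $O(\epsilon)$.
- The last term of (11) contributes $O(\epsilon)$, since $J_l\le Cn$.

Therefore

$$\langle M^n\rangle_\tau=\int_0^\tau\Big\{\beta^2\int\Psi^2(U^n)^2+\gamma\Big(\int\Psi U^n\Big)^2\Big\}+o(1). \tag{17}$$

**Step 3: tightness and limit points.** By (12), mollifying $U^n$ in (17) costs $O((\delta+1/n)^{1/2})$ in $L^1$. After mollification the integrand is at most $C_\delta\max_l(Z_l/n)^2$. So the brackets are tight, with continuous limits.

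On $\mathcal G_{l+1}$ we have $|N_l(\psi)|\le C\epsilon Z_l$, so the largest jump of $M^n$ tends to zero in probability. The sum of the conditional fourth moments of the jumps is at most

$$C\epsilon^2\max_l(Z_l/n)^2\,\langle M^n\rangle_{t+1}+o(1),$$

which also tends to zero in probability. By Lenglart's inequality, $[M^n]-\langle M^n\rangle\to0$.

We use the following standard fact [12, Chapters VI and IX]. Suppose $L^2$-bounded martingales have vanishing jumps, and their brackets are tight with continuous limits. Then they are tight, their limit points are continuous martingales, and their quadratic variations converge jointly with them.

Together with (15) and (16), this makes $U^n$ tight. By (12) and Fatou's lemma, any limit point has a density $V_\tau$ with $\sup_\tau\mathbb E\|V_\tau\|_2^2<\infty$. Mollification lets us pass to the limit in (17). Thus, for every $\Psi$,

$$\int\Psi V_\tau-\int\Psi g-\frac{\sigma^2}2\int_0^\tau\!\!\int\Psi''V$$

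is a continuous martingale with bracket $\int_0^\tau\{\beta^2\int\Psi^2V^2+\gamma(\int\Psi V)^2\}$.

**Step 4: uniqueness.** Multiplication by $V_\tau\in L^2$ is Hilbert–Schmidt from $L^2$ to $H^{-1}$. The martingale representation theorem [7, Theorem 8.2] therefore provides, on an extension of the probability space, a white noise $\dot{\mathcal W}$ and an independent Brownian motion $B$ such that

$$dV=\frac{\sigma^2}2V''\,d\tau+\beta V\,d\mathcal W+\sqrt\gamma\,V\,dB .$$

Let $D$ be the difference of two solutions with bounded second moments in $L^2$. The mild form of the equation and Itô's isometry give

$$\mathbb E\|D_\tau\|_2^2\le C\int_0^\tau\big(1+(\tau-\tau')^{-1/2}\big)\,\mathbb E\|D_{\tau'}\|_2^2\,d\tau',$$

so $D=0$. By Itô's formula, $\mathcal N_\tau U^g(\tau,\cdot)$ is such a solution. It is therefore the only limit point. ∎
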